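\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\el}{\mathcal{L}}
\newcommand{\ME}{\mathcal{M}^{\#}_E}
\newcommand{\NE}{\mathcal{N}^{\#}_E}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\pad}{\mathrm{pad}}

\title{Arbitrary Logics on the Levels of a Tree Iteration:\\
Forks or Second-Order Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spelten, Thomas and Winter showed that chain logic over the weak tree iteration
of a structure $\M$, with the equal-level relation, stays decidable when a logic
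that is decidable on $\M$ is applied to siblings, but not when MSO-logic is
applied to whole levels. We bound what can be gained on levels by any logic,
understood as a family of Lindstr\"om quantifiers, over any structure with two
named elements. Either second-order arithmetic reduces to the resulting theory,
or every relation between nodes and paths that is definable without parameters
is a Boolean combination of finite-state conditions and of conditions on the
letters at the points where its arguments branch. Over a finite alphabet the
second case means that nothing is gained. If, in addition, the logic is decidable
on finite structures, the possible Turing degrees of the theory are exactly the
recursively enumerable ones and that of second-order arithmetic. Over infinite
alphabets the branching points matter: we construct an uncountable structure and
a quantifier on levels that give a decidable theory and define relations beyond
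every logic on siblings.
\end{abstract}


\section{Introduction}

The monadic second-order (MSO) theory of the binary tree is decidable
\cite{rab69}, but it does not tolerate the relation $E$ that connects nodes of
equal depth. Thomas \cite{tho92} showed that $E$ can be admitted if set
quantifiers range only over chains, that is, over subsets of paths. Chain logic
with $E$ is thus a decidable formalism for comparing computation paths step by
step.

This result has been carried over to infinite alphabets. The weak tree iteration
$\M^\#$ of a structure $\M$ with domain $M$ is the tree $M^*$ in which the
children of each node form a copy of $\M$. Kuske and Lohrey \cite{kl06} reduced
its chain theory to the first-order theory of $\M$, and B\`es \cite{bes08} did so
for the expansion $\ME$ by $E$. Spelten, Thomas and Winter \cite{stw11} then
added a second logic $\el$ for the horizontal direction. If $\el$ is applied to
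sets of siblings, decidability passes from the $\el$-theory of $\M$ to the tree
\cite[Theorem~12]{stw11}. If MSO is applied to entire levels, the theory of the
binary tree is already undecidable \cite[Theorem~14]{stw11}.

The positive result covers all logics, whereas the negative one concerns a single
strong logic. Many weaker or incomparable logics might be used on levels, and one
would like to know how much a decidable system of this kind can express. We
answer this for every family $\el$ of Lindstr\"om quantifiers and every structure
$\M$ with two named elements.

Call a node a \emph{fork} of a tuple of nodes and paths if two members of the
tuple pass through different children of it. An $n$-tuple has fewer than $n$
forks. Call a relation \emph{fork-regular} if it is a Boolean combination of
chain logic properties that see only a finite coloring of the alphabet, and of
arbitrary conditions on the letters that follow the forks. Our main result
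(Theorem~\ref{thm:main}) is the following alternative.
\begin{quote}
Either second-order arithmetic is many-one reducible to the chain theory of $\ME$
with $\el$ on levels, or every relation between nodes and paths that is definable
in this system without parameters is fork-regular.
\end{quote}
A condition on a single fork is a condition on siblings. So the only possible
gain of a decidable system over the logics on siblings is to relate the finitely
many forks of its arguments to each other.

For finite $\M$ this is no gain at all. If $\el$ can be evaluated effectively on
finite structures, we also determine the possible degrees of the theory
(Theorem~\ref{thm:finite}): all recursively enumerable degrees occur, and the
only other one is that of second-order arithmetic.

For infinite $\M$ the gain can be real. We first prove decidability for
iterations in which siblings are related to a global sort of data, provided that
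the base structure has a decidable first-order theory and that its letters fall
into finitely many definable orbits over the data (Theorem~\ref{thm:data}). For
instance, differences between real-valued siblings may be compared throughout the
tree by polynomial inequalities. From this we obtain an uncountable structure and
one quantifier on levels whose theory is decidable, and which defines relations
that depend essentially on any prescribed number of forks
(Theorem~\ref{thm:example}). Hence the main theorem cannot be strengthened to a
collapse to siblings, nor to a fixed number of forks.

The closest earlier results concern finite alphabets. Generalized quantifiers
have been studied on automatic structures. There several counting quantifiers
preserve decidability \cite{kl08}, and the unary quantifiers that preserve
regularity have been classified; see \cite{rub08,kai11}. B\`es \cite{bes13}
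proved that weak MSO over $(\mathbb N,<)$ defines arithmetic when it is expanded
by any cardinality relation that it cannot already define. Zetzsche, Kuske and
Lohrey \cite{zkl17} showed that a Boolean closed full trio with a non-regular
member contains the arithmetical hierarchy. Boja\'nczyk, Kelmendi, Stefa\'nski
and Zetzsche \cite{bksz20} showed that MSO over $\omega$-words becomes
undecidable with any non-regular language that has a neutral letter. In view of
these theorems, the bare alternative ``nothing new or undecidable'' is to be
expected for finite $\M$. Our contribution is the form that the alternative takes
over arbitrary structures, the example showing that this form is needed, and the
list of degrees.

We take from \cite{zkl17} the idea of using the classes of a syntactic congruence
as counter values. The obstacle in $\ME$ is that a letter cannot be copied from
one place of the tree to another, so a word cannot simply be placed into a test
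context. Instead we define, inside the tree, an isomorphic copy of the tree that
passes through the word where it stands. No logic can tell the copy from the
original. The counter values have to be stored along a fixed number of paths.
This is possible for letters and for non-branching blocks, but not for forks,
which accounts for the shape of the theorem.

Section~\ref{sec:term} fixes the terminology. Section~\ref{sec:pieces} develops
the comparison of letters and blocks and proves the lower bound.
Section~\ref{sec:normal} derives the main theorem and treats finite alphabets.
Section~\ref{sec:dec} contains the decidability results, and
Section~\ref{sec:concl} lists some questions.


\section{Terminology}\label{sec:term}

Let $\M=(M,R_1,\dots,R_k)$ be a relational structure. As in \cite{stw11}, we
always assume that $\M$ is \emph{admissible}: two distinct letters $0,1$ are
named by singleton predicates $P_0,P_1$. If $M$ is finite, all letters are named.
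The structure $\ME$ has as its domain the set $M^*$ of \emph{nodes}. It carries
the prefix order $\preceq$, the (definable) child relation, the relation
$E=\{(u,v): |u|=|v|\}$, and the relations
\[
R_i^*=\{(za_1,\dots,za_r) : z\in M^*,\ (a_1,\dots,a_r)\in R_i\}.
\]
Chain logic is MSO-logic with set variables ranging over sets that are linearly
ordered by $\preceq$. Its formulas will be called \emph{plain}.

We identify paths with words in $M^\omega$ and put $M^\infty=M^*\cup M^\omega$.
Positions in words start at $0$. A chain can be given by two paths $\pi,\beta$,
as the set of prefixes $u$ of $\pi$ with $\beta(|u|)=1$. Conversely, paths are
the maximal chains. We may therefore treat chain logic as first-order logic with
variables ranging over $M^\infty$, where $E$ and the $R_i^*$ hold only of finite
words. We do so throughout. Sets of levels can be represented by chains, so
MSO-logic over the ordered set of levels is available.

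A \emph{logic} $\el$ is a decidable set of sentences. Each sentence has a finite
relational signature, which can be computed from it, and a class of models that
is closed under isomorphism. Nothing else is assumed; the sentences serve as
quantifiers in the sense of \cite{lin66}. \emph{Chain logic with $\el$ on levels}
has the following additional formation rule, which may be nested. From a sentence
$\lambda\in\el$, a variable $z$, and formulas
$\delta(x),\psi_1(\bar x_1),\dots,\psi_r(\bar x_r)$ of the appropriate arities,
possibly with further free variables, we form
\[
\lambda_z[\delta;\psi_1,\dots,\psi_r].
\]
This formula binds $x,\bar x_1,\dots,\bar x_r$. It holds if the set
$\{x : E(x,z)\wedge\delta(x)\}$ is nonempty and, with the relations defined on it
by the $\psi_i$, is a model of $\lambda$. We write $\Th(\M,\el)$ for the set of
true sentences of this system. A relation $T\subseteq (M^\infty)^n$ is
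\emph{definable} if a formula of the system defines it without parameters.
\emph{Second-order arithmetic} is the full second-order theory of
$(\mathbb N,+,\cdot)$.

\begin{remark}\label{rem:pad}
For $|u|<t$ let $\pad_t(u)=u10^{t-|u|-1}$; this coding comes from \cite{pt93} and
is also used in \cite{stw11}. It maps the nodes of length less than $t$
injectively into level $t$, and a plain formula defines it from any node of that
level. So a sentence of $\el$ can also be applied to a structure defined on the
nodes of length less than $t$. Note that $\pad_t(u)$ ends with $0$ if
$|u|\le t-2$.
\end{remark}

The \emph{code} of a node $u$ is the pair $(u0^\omega,1^{|u|}0^\omega)$, and the
code of a path $u$ is $(u,1^\omega)$. The code of an $n$-tuple is read as an
$\omega$-word over $M^{2n}$. We use the following known facts.

\begin{proposition}[{\cite[Theorem~8, Lemma~11, Theorem~12]{stw11}}]\label{prop:stw}
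For each plain formula $\varphi(u_1,\dots,u_n)$ there is a B\"uchi automaton,
with finitely many states and with transitions labeled by subsets of $M^{2n}$,
that accepts the code of $\bar u$ iff $\varphi(\bar u)$ holds. The same is true
of chain logic with a logic on siblings. If the first-order theory of $\M$ is
decidable, then so is the truth of plain sentences in $\ME$.
\end{proposition}

A \emph{coloring} is a finite partition $P_0,P_1,\dots,P_r$ of $M$ with
$P_0=\{0\}$ and $P_1=\{1\}$. A relation is \emph{regular} if, for some coloring,
a plain formula defines it in the colored tree $(M,P_0,\dots,P_r)^\#_E$. To
\emph{apply} a permutation $g$ of $M$ \emph{at} a node $z$ is to replace every
word $zav$ by $zg(a)v$. Applying color-preserving permutations, at one node or at
many nodes simultaneously, gives an automorphism of the colored tree. It
therefore preserves the relations that are regular for this coloring.

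A word $u$ \emph{leaves} the node $z$ \emph{with} the letter $a$ if
$za\preceq u$. A \emph{fork} of $\bar u=(u_1,\dots,u_n)$ is a node that two
components leave with different letters. Write $u\wedge v$ for the longest common
prefix. The \emph{fork matrix} $f(\bar u)\in M^{n\times n}$ has as its entry
$(i,j)$ the letter with which $u_i$ leaves $u_i\wedge u_j$ if $u_i,u_j$ are
$\preceq$-incomparable, and $0$ otherwise. A relation is \emph{fork-regular} if
it is a finite union of sets
\begin{equation}\label{eq:nf}
\{\bar u\in A : f(\bar u)\in B\},\qquad A \text{ regular},\quad
B\subseteq M^{n\times n} \text{ arbitrary}.
\end{equation}
A coloring can always be refined. Hence fork-regular relations are closed under
Boolean operations. They are also closed under adding, permuting and identifying
variables.


\section{Letters and Blocks}\label{sec:pieces}

In this section we fix a relation $T\subseteq(M^\infty)^n$ with $n\ge1$. We
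attach two syntactic equivalences to $T$. We then show that, for definable $T$,
second-order arithmetic appears as soon as one of them has infinite index.

\subsection{Contexts}

There are two kinds of \emph{pieces} $x=(x_1,\dots,x_k)$. For a \emph{letter} we
have $k=1$ and $x_1\in M$. For a \emph{block} we have $k=n$, and the $x_j$ are
nonempty finite words of the same length. A block is also viewed as a word of
columns from $M^n$.

A \emph{context} $C$ of \emph{height} $s$ consists of a set $K$ of indices,
distinct nodes $z_j\in M^s$ for $j\in K$, and a list of $n$ entries. An entry is
either \emph{open}, namely a pair $(j,v)\in K\times M^\infty$, or \emph{fixed},
namely a word $w$. The two kinds of contexts differ as follows.
\begin{itemize}
\item In a \emph{letter context}, $K=\{1\}$, and a fixed entry is any
$w\in M^\infty$ that does not have $z_1$ as a proper prefix.
\item In a \emph{block context}, $K\subseteq\{1,\dots,n\}$, and a fixed entry is
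any $w$ with $|w|\le s$.
\end{itemize}
For a piece $x$ of the matching kind, the $n$-tuple $C[x]$ is obtained by turning
each open entry $(j,v)$ into $z_jx_jv$. The context \emph{separates} $x$ and $x'$
if exactly one of $C[x]$, $C[x']$ lies in $T$. We write $a\sim_T a'$ for letters,
and $x\approx_T x'$ for blocks, that no context separates. Equivalent blocks may
have different lengths.

\begin{lemma}\label{lem:cong}
Suppose that $\approx_T$ has finite index, and take a coloring in which letters
of the same color are $\sim_T$-equivalent. Then each $\approx_T$-class consists
of the blocks whose sequence of color columns lies in some regular language.
\end{lemma}

\begin{proof}
Let $C$ be a block context and let $y,y'\in(M^n)^*$. Then $C[yxy']=C'[x]$ for all
blocks $x$, where $C'$ has the nodes $z_jy_j$ and the open entries $(j,y'_jv)$.
So $\approx_T$ is a congruence on $(M^n)^+$.

Next let the columns $c,c'$ differ only in track $j$, with $c_j\sim_T c_j'$. If
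$j\notin K$, then $C[c]=C[c']$. Otherwise $C[c]=C''[c_j]$ and $C[c']=C''[c'_j]$
for a letter context $C''$ with node $z_j$. Thus $c\approx_T c'$. Changing one
track at a time, we see that columns with the same colors are equivalent. So the
morphism onto the finite quotient semigroup factors through the colors.
\end{proof}

\subsection{Comparing pieces inside the tree}

An \emph{occurrence} of a piece $x$ at \emph{depth} $d$ is a tuple
$(\bar p,\bar q)$ in which $p_1,\dots,p_k$ are distinct nodes of length $d$ that
end with $1$, and $q_j=p_jx_j$.

\begin{lemma}\label{lem:eq}
Let $T$ be definable. For either kind of piece there is a formula
$\mathrm{Eq}(\bar p,\bar q,\bar p',\bar q')$ with the following property. It
holds of occurrences of $x$ and $x'$ at depths $d$ and $d'$ iff no context of
height at most $\min(d,d')-2$ separates $x$ and $x'$.
\end{lemma}

\begin{proof}
Let $\varphi$ define $T$. Consider an occurrence $(\bar p,\bar q)$ of $x$ at
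depth $d$, and put $\ell=|x_1|$. Let $K$ and the nodes $z_j$ come from a context
of height $s\le d-2$. Choose a number $t\ge|q_1|+2$ and distinct nodes $r_j$
$(j\in K)$ of length $t$ that end with $1$; they exist if $t$ is large. As
parameters of formulas, numbers are represented by nodes of that length.

\emph{The copy.} Define $J_1$ on $M^s$ by $J_1(z_j)=p_j$ for $j\in K$. For all
other $z$ put $J_1(z)=\pad_d(z)$ in the case of blocks, and $J_1(z)=z$ in the
case of letters. Let
\[
W=\{J_1(z)y : |z|=s,\ |y|=\ell\}.
\]
Define $J_2$ on $W$ by $J_2(q_j)=r_j$ for $j\in K$, and by $J_2(w)=\pad_t(w)$
otherwise. Both maps are injective: the padded words end with $0$, the $p_j$ and
$r_j$ end with $1$, and $d\neq s$. Now define $h\colon M^\infty\to M^\infty$ by
\[
\begin{array}{ll}
h(w)=w & \text{for } |w|\le s,\\
h(zy)=J_1(z)\,y & \text{for } |z|=s,\ 1\le|y|\le\ell,\\
h(zyv)=J_2(J_1(z)y)\,v & \text{for } |z|=s,\ |y|=\ell,\ v\in M^\infty\setminus\{\varepsilon\}.
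\end{array}
\]
Let the \emph{zones} $D_0,D_1,D_2$ be the sets of values in the three lines.
Their elements have length at most $s$, strictly between $s$ and $t$, and greater
than $t$, respectively.

An element $J_1(z)y$ of $D_1$ determines $z$, because $J_1(z)$ is its prefix of
length $d$ in the case of blocks, and its parent in the case of letters. An
element $J_2(w)v$ of $D_2$ determines $w$ through its prefix of length $t$. We
call $z$, respectively $w$, the \emph{anchor} of the element. It follows that $h$
is injective.

The maps $J_1,J_2$, the set $W$, the zones and the anchors are given by plain
formulas in the parameters $s,t,\bar z,\bar r,\bar p,\bar q$. Indeed, for blocks,
$D_1$ consists of the proper extensions of the nodes $J_1(z)$ of length at most
$|q_1|$, and $W$ consists of those of length exactly $|q_1|$. For letters,
$D_1=W$ is the set of children of the nodes $J_1(z)$. In both cases $D_2$
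consists of the proper extensions of the nodes $J_2(w)$.

The images of the basic relations under $h$ are also given by plain formulas in
these parameters.
\begin{itemize}
\item The image $\preceq'$ of $\preceq$ holds of $u,u'$ in the same zone iff
$u\preceq u'$ and, in $D_1$ and $D_2$, their anchors agree. If $u$ lies in a
lower zone than $u'$, then $u\preceq'u'$ iff $u\preceq'u''$ for the anchor $u''$
of $u'$. If $u$ lies in a higher zone, it fails.
\item The image of $E$ is the restriction of $E$ to each zone, except that in the
case of letters all of $D_1$ is one class.
\item The image of $R_i^*$ is its restriction to $D_0\cup D_1\cup D_2$. For $h$
preserves last letters, and two nodes are siblings iff their images are. (If the
images are siblings, they have the same zone and the same anchor.)
\end{itemize}
The image of a level is a set of nodes of bounded length, so
Remark~\ref{rem:pad} allows us to apply sentences of $\el$ to it. Relativize
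$\varphi$ to $D_0\cup D_1\cup D_2$ and replace the basic relations by their
images. As model classes are closed under isomorphism, the resulting formula
$\varphi^\circ$ satisfies
\[
\varphi^\circ(h(\bar u);s,t,\bar z,\bar r,\bar p,\bar q)\iff \bar u\in T .
\]
It depends only on $\varphi$, on $K$ and on the kind of piece. The map $h$ itself
need not be definable.

\emph{Quantifying over contexts.} Represent an open entry $(j,v)$ by the word
$r_jv$, and a fixed entry $w$ by $h(w)$. For blocks, $h(w)=w$. For letters,
$h(w)=w$ if $|w|\le s+1$, and $h(w'v)=\pad_t(w')v$ if $|w'|=s+1$ and
$v\neq\varepsilon$. So the representation does not depend on the occurrence, and
the words that represent entries are described by a plain formula in
$s,t,\bar z,\bar r$. If $\bar e$ represents the entries of $C$, then $h(C[x])$ is
the tuple $\bar e[\bar q]$ obtained from $\bar e$ by replacing each component
that equals some $r_j$ by $q_j$.

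The formula $\mathrm{Eq}$ states that for all $K$, all $s\le\min(d,d')-2$, all
$t\ge\max(|q_1|,|q'_1|)+2$, all $\bar z,\bar r$ as above, and all representations
$\bar e$ of $n$ entries,
\[
\varphi^\circ(\bar e[\bar q];s,t,\bar z,\bar r,\bar p,\bar q)
\ \leftrightarrow\
\varphi^\circ(\bar e[\bar q'];s,t,\bar z,\bar r,\bar p',\bar q').
\qedhere
\]
\end{proof}

The bound on the height does no harm, because in a grid only adjacent rows have
to be compared.

\begin{proposition}\label{prop:hard}
If $T$ is definable and $\sim_T$ or $\approx_T$ has infinite index, then
second-order arithmetic is many-one reducible to $\Th(\M,\el)$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the structure on $\{(i,m)\in\mathbb N^2: m\le i\}$ with the
lexicographic order, the set $Z$ of all $(i,0)$, and the relation $V$ of all
pairs $((i,m),(i+1,m))$. Its \emph{rows} are the intervals from one element of
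$Z$ up to, but excluding, the next. Among the structures ordered in type at most
$\omega$, it is characterized up to isomorphism by a first-order sentence
$\gamma$. This sentence says that $Z$ is unbounded and contains the least
element, that the first row is a singleton, that $V$ leads only from a row to the
next, and that $V$ is an order-preserving bijection from each row onto the next
row without its last element.

Second-order arithmetic reduces to the MSO-theory of $\mathcal G$. Let $(i,i)$
stand for the number $i$. From $(i,m)$ one can define $(i,i)$, the end of its
row, and $(m,m)$, the beginning of its $V$-path. So two subsets of $\mathcal G$
describe an arbitrary binary relation on $\mathbb N$. Two such relations give the
projections of a pairing function. Hence we can quantify over relations of any
arity, and we can define $+$ and $\cdot$ by their recursion equations.

We now define $\mathcal G$ in the tree, using parameters. Choose pairwise
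inequivalent pieces $x^0,x^1,\dots$ of one kind. Choose $s_i$ such that any two
of $x^0,\dots,x^{i+1}$ are separated by a context of height at most $s_i$. For
$1\le j\le k$ put
\[
\pi_j=0^j1^{k-j}\prod_{i\ge0}\Bigl(0^{s_i+2}\ 1x^0_j\ 1x^1_j\cdots 1x^i_j\Bigr).
\]
For $m\le i$, the prefixes of the $\pi_j$ that end just before and just after
$x^m_j$ in the $i$-th factor form an occurrence of $x^m$ at depth at least
$s_i+2$. Let $X$ and $Y$ be the chains of all nodes $p_1$, respectively $q_1$, of
these occurrences. Let $Z\subseteq X$ consist of the nodes with $m=0$.

The occurrence $o(p)$ that belongs to $p\in X$ is definable from $\bar\pi$ and
$Y$: cut the paths at the level of $p$ and at the level of the next element of
$Y$. Let $V(p,p')$ say that $p'$ lies in the row after that of $p$, that $o(p)$
and $o(p')$ exist, and that $\mathrm{Eq}(o(p),o(p'))$ holds. By
Lemma~\ref{lem:eq} and the choice of the $s_i$, the structure $(X,\preceq,Z,V)$
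is isomorphic to $\mathcal G$.

For arbitrary values of the parameters, the chain $X$ has order type at most
$\omega$, and all its subsets are chains. Therefore an MSO-sentence $\psi$ holds
in $\mathcal G$ iff there are paths $\bar\pi$ and chains $X$, $Y$,
$Z\subseteq X$ such that $(X,\preceq,Z,V)\models\gamma\wedge\psi$. This is a
sentence of our system, and it can be computed from $\psi$.
\end{proof}


\section{The Normal Form}\label{sec:normal}

We show that finite index of the two equivalences, for all definable relations,
forces fork-regularity. Afterwards we specialize to finite alphabets.

\subsection{Arbitrary alphabets}

The proof is an induction on formulas, with one lemma for each kind of
quantifier. For $T\subseteq(M^\infty)^{n+1}$ put
\[
T'=\{(\bar u,z) : \text{for some } v \text{ with } (\bar u,v)\in T,\
z \text{ is a fork of } (\bar u,v) \text{ but not of } \bar u\}.
\]
If $T$ is definable, then so is $T'$.

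\begin{lemma}\label{lem:proj}
Let $T$ be fork-regular for a coloring in which letters of the same color are
$\sim_{T'}$-equivalent. Then $\{\bar u:\exists v\,(\bar u,v)\in T\}$ is
fork-regular for the same coloring.
\end{lemma}

\begin{proof}
Write $T$ as a union of sets \eqref{eq:nf}, given by pairs $(A_l,B_l)$. The
\emph{shape} of a tuple $\bar w$ records which of the relations
$w_i\wedge w_j\preceq w_{i'}\wedge w_{j'}$ hold. There are finitely many shapes,
and each is a regular relation. So we may assume that all tuples $(\bar u,v)$ in
$A_l$ have the same shape.

Let $z$ be the longest of the words $v\wedge u_i$. The shape determines which of
the following cases applies. It also determines a map $F_l$, as indicated, that
fills each entry of a matrix with $0$ or with one of the letters in its argument.
\begin{enumerate}
\item[(a)] $n=0$, or $z=v$, or no $u_i$ properly extends $z$. Then
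$f(\bar u,v)=F_l(f(\bar u))$.
\item[(b)] $z$ is a fork of $\bar u$, and $v$ leaves $z$ with a new letter $b$.
Then $f(\bar u,v)=F_l(f(\bar u),b)$.
\item[(c)] Some $u_i$ leave $z$, all with the same letter $a$, and $v$ leaves $z$
with a letter $b\ne a$. Then $f(\bar u,v)=F_l(f(\bar u),a,b)$.
\end{enumerate}
Splitting $A_l$ further, we fix the color $P$ of $a$ and the color $P'$ of $b$.
Define a set $B_l'$ of matrices $f$ by the conditions
\[
\begin{array}{ll}
\text{(a)} & F_l(f)\in B_l,\\
\text{(b)} & \exists b\in P'\ \bigl(b \text{ is new}\ \wedge\ F_l(f,b)\in B_l\bigr),\\
\text{(c)} & \exists a\in P\ \exists b\in P'\ \bigl(a\ne b\ \wedge\ F_l(f,a,b)\in B_l\bigr).
\end{array}
\]
Here ``new'' means different from the entries of $f$ that belong to the fork $z$;
the shape tells which entries these are. We claim that
\begin{equation}\label{eq:proj}
\exists v\ (\bar u,v)\in T\iff
\bigvee_l\Bigl(\bigl(\exists v\ (\bar u,v)\in A_l\bigr)\ \wedge\ f(\bar u)\in B'_l\Bigr).
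\end{equation}
The implication from left to right is clear. For the converse let
$(\bar u,v)\in A_l$ and $f(\bar u)\in B_l'$. In case (a) we have $(\bar u,v)\in T$.

In case (b), let $v$ leave $z$ with $b_0$, and let $b$ be a witness for $B'_l$.
Apply the transposition of $b_0$ and $b$ at $z$. This fixes $\bar u$, preserves
$A_l$, and yields a tuple in $T$.

In case (c), let $a_0,b_0$ be the actual letters at $z$, and let $a,b$ be
witnesses. Some color-preserving permutation sends $a_0$ to $a$ and $b_0$ to $b$.
Applied at $z$, it yields a tuple $(\bar u',v')\in A_l$ with fork matrix
$F_l(f(\bar u),a,b)$. This tuple lies in $T$, so $(\bar u',z)\in T'$. Now
$(\bar u',z)=C[a]$ and $(\bar u,z)=C[a_0]$ for a letter context $C$ with node
$z$. Since $a\sim_{T'}a_0$, we obtain $(\bar u,z)\in T'$, which gives the left
side of \eqref{eq:proj}.
\end{proof}

\begin{lemma}\label{lem:level}
Let $T$ be defined by $\lambda_z[\delta;\bar\psi]$, where $\delta$ and the
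$\psi_i$ define fork-regular relations. If $\sim_T$ and $\approx_T$ have finite
index, then $T$ is fork-regular.
\end{lemma}

\begin{proof}
Let $\bar u=(u_1,\dots,u_n)$ list the free variables, among them $z$. Fix
representations \eqref{eq:nf} of the inner relations, and call their regular
parts $A(\bar u,\bar x)$ the \emph{inner parts}. Choose a coloring that serves
for all of them and refines $\sim_T$. Choose a representative of each color.

A position is \emph{critical} for $\bar u$ if it is the last position of a finite
component or the length of a fork. There are at most $2n$ critical positions.
Extend the finite components by zeros and write $\bar u$ as a word over $M^n$:
\[
x^1c^1\,x^2c^2\cdots x^mc^m\,y .
\]
Here the $c^e$ are the columns at the critical positions, each $x^e$ is a block
or empty, and $y$ is the infinite \emph{tail}.

For each inner part take an automaton from Proposition~\ref{prop:stw}. Replace
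the letters of $y$ by their representatives, supply the constant bit tracks of
the code of $\bar u$, and supply zero tracks for the code of $\bar x$. The
\emph{tail type} lists, for each automaton, the states from which this
$\omega$-word is accepted. The \emph{profile} of $\bar u$ records:
\begin{itemize}
\item the number $m$, and which components are empty or infinite;
\item for each $e$, which components end at $c^e$, which pairs of components
branch at $c^e$, and the colors in $c^e$;
\item for each $e$, the $\approx_T$-class of $x^e$, or the fact that $x^e$ is
empty;
\item the tail type.
\end{itemize}
There are finitely many profiles. The class of a block is a regular condition on
colors by Lemma~\ref{lem:cong}, and the tail type is an $\omega$-regular
condition on colors. Both can be expressed in MSO-logic over the levels. So the
tuples of a given profile form a regular relation. It remains to show that tuples
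$\bar u,\bar u'$ with the same profile and the same fork matrix agree on
membership in $T$. We turn $\bar u$ into $\bar u'$ in three steps.

At a position $s$, divide the components of length greater than $s$ into
\emph{groups}, according to their prefixes of length $s$. The profile determines
the groups at each $x^e$ and at each $c^e$.

\emph{Blocks.} Let a nonempty $x^e$ start at position $s$. No component ends
within $x^e$, and the members of a group agree on $x^e$. Let $K$ contain one
index from each group. Then $\bar u=C[x^e]$ for a block context $C$ whose nodes
are the common prefixes of the groups. The corresponding block $x'^e$ of
$\bar u'$ also agrees within groups and is zero on the finished components. So
$C[x'^e]$ is the tuple obtained by substituting $x'^e$ for $x^e$. The
substitution preserves the profile, the fork matrix, and membership in $T$. We
perform it for every $e$.

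\emph{Critical columns.} Consider a group at $c^e$. If it branches there, the
letter of each of its members is an entry of the fork matrix, and so it is
already the same in both tuples. Otherwise the group has one letter $a$ in
$\bar u$ and one letter $a'$ of the same color in $\bar u'$. The common prefix of
the group is the node of a letter context in which we can replace $a$ by $a'$.
This again preserves the profile, the fork matrix, and membership in $T$.

\emph{Tails.} Now the tuples differ only in their tails. If the value of $z$ is
infinite, neither lies in $T$. Otherwise let $\bar x$ be any nodes on the level
of $z$. They end before the tail begins, so $(\bar u,\bar x)$ and
$(\bar u',\bar x)$ have the same fork matrix. The tails contain no forks. Hence
replacing their letters by representatives is done by automorphisms of the
colored tree that fix $\bar x$. After this replacement the two codes agree before
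the tail, and the remainders are accepted from the same states. So
$(\bar u,\bar x)$ and $(\bar u',\bar x)$ lie in the same inner parts. Thus
$\lambda$ is applied to the same structure for $\bar u$ and for $\bar u'$.
\end{proof}

We can now collect the results.

\begin{theorem}\label{thm:main}
For every admissible structure $\M$ and every logic $\el$, at least one of the
following holds.
\begin{enumerate}
\item Second-order arithmetic is many-one reducible to $\Th(\M,\el)$.
\item Every relation between nodes and paths that is definable without parameters
in chain logic over $\ME$ with $\el$ on levels is fork-regular. In particular,
every such set of nodes or of paths is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the first statement fails. By Proposition~\ref{prop:hard}, both
equivalences have finite index for every definable relation. We argue by
induction on formulas.

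Equality, $\preceq$ and $E$ are regular. For $R_i^*(u_1,\dots,u_r)$, it is a
regular condition that the $u_j$ are siblings with a given pattern of equalities.
If they are not all equal, their last letters are entries of the fork matrix. If
they are all equal, we use a coloring in which $\{a: R_i(a,\dots,a)\}$ is a union
of colors.

Boolean operations preserve fork-regularity. For an existential quantifier we
refine the coloring by $\sim_{T'}$ and apply Lemma~\ref{lem:proj}. For a sentence
of $\el$ we apply Lemma~\ref{lem:level}. The last assertion holds because a
single word has no fork.
\end{proof}

One non-regular set of nodes thus suffices for the lower bound. In particular,
the undecidability in \cite[Theorem~14]{stw11} can be sharpened as follows.

\begin{corollary}\label{cor:standard}
Suppose that on finite structures $\el$ can express reachability in directed
graphs (as MSO, weak MSO and transitive closure logic can), or that two sets have
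equal size, or that the size of a set lies in a fixed set $N\subseteq\mathbb N$
that is not ultimately periodic. Then second-order arithmetic is many-one
reducible to $\Th(\M,\el)$ for every admissible $\M$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:stw}, a regular set of nodes contained in $\{0,1\}^*$ is
a regular language. A plain formula defines on each level the edges from
$0^i1^{j+2}0^{i'}$ to $0^{i+1}1^j0^{i'+1}$, for $j\ge1$. The nodes that are
reachable from $1^+$ form the non-regular language $\{0^i1^j0^i : j\ge1\}$. In
the other two cases we count prefixes, using Remark~\ref{rem:pad}, and define
$\{0^i1^i : i\ge 1\}$ or $\{0^i: i\in N,\ i\ge 1\}$.
\end{proof}

\subsection{Finite alphabets}

Call $\el$ \emph{effective} if one can decide whether a given finite structure
satisfies a given sentence of $\el$.

\begin{theorem}\label{thm:finite}
Let $\M$ be finite and admissible.
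\begin{enumerate}
\item If second-order arithmetic is not many-one reducible to $\Th(\M,\el)$, then
every formula with $\el$ on levels is equivalent to a plain formula.
\item If $\el$ is effective, then $\Th(\M,\el)$ is many-one equivalent to
second-order arithmetic or has recursively enumerable Turing degree.
\item Every recursively enumerable degree, and also the degree of second-order
arithmetic, arises from an effective logic with a single sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
1. All letters are named, so every condition on the fork matrix, and every
coloring, is expressed by plain formulas. Apply Theorem~\ref{thm:main}.

2. Paths can be coded by sets of numbers, and levels are finite. So the theory is
many-one reducible to second-order arithmetic. Suppose that there is no reduction
in the other direction. Call $\chi=\lambda_z[\delta;\bar\psi]$ \emph{basic} if
$\delta$ and $\bar\psi$ are plain. A plain formula can be evaluated at a given
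tuple of finite or ultimately periodic words. Since $\el$ is effective, so can a
basic formula. Hence the set $I$ of pairs $(\chi,\alpha)$, with $\chi$ basic and
$\alpha$ plain, that differ at such a tuple is recursively enumerable.

By part 1, the codes of all tuples at which $\chi$ and $\alpha$ differ form an
$\omega$-regular language. If it is nonempty, it contains an ultimately periodic
word. So $I$ is the set of all inequivalent pairs, and it is computable from the
theory. Conversely, with oracle $I$ we can search for a plain equivalent of any
basic formula. Working from the inside out, we turn every sentence into a plain
one and decide it by Proposition~\ref{prop:stw}.

3. Corollary~\ref{cor:standard} and part 2 give the degree of second-order
arithmetic. Now let $S$ be an infinite recursively enumerable set, the range of
an injective computable function $w$.

Enumerate all pairs $(\delta(x),\psi(x,x'))$ of plain formulas, with further free
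variables allowed. Let $\mathcal C_j$ be the class of nonempty directed graphs
that the $j$-th pair defines, up to isomorphism, on some level and for some
values of these variables. Given $j$ and a first-order sentence, we can decide
whether the sentence has a model in $\mathcal C_j$. In particular, membership in
$\mathcal C_j$ is decidable. Satisfiability in finite directed graphs is
undecidable by Trakhtenbrot's theorem \cite{tra50}. So each union
$\mathcal C_0\cup\dots\cup\mathcal C_e$ omits infinitely many isomorphism types
of finite graphs. We can therefore compute pairwise non-isomorphic nonempty
finite graphs $G_e\notin\mathcal C_0\cup\dots\cup\mathcal C_e$.

Let $\lambda$ have a unary symbol $P$ and a binary symbol. Its models are the
finite structures in which the graph induced on $P$ is isomorphic to $G_{w(t)}$,
where $t$ is the number of elements outside $P$. The logic $\{\lambda\}$ is
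effective.

Consider a basic formula $\lambda_z[\delta;\psi_1,\psi_2]$, and let $j$ be the
index of $(\delta\wedge\psi_1,\psi_2)$. The graph on $P$ lies in $\mathcal C_j$
if it is nonempty, so it can be $G_e$ only for $e<j$. With oracle $S$ we list the
finitely many $t$ with $w(t)<j$. On the structures in question, $\lambda$ is then
equivalent to a first-order sentence that we can write down. So the theory is
computable from $S$.

Conversely, given $e$, plain formulas describe the following structures: take a
lexicographic initial segment of a level with at least $|G_e|$ elements, let $P$
consist of its first $|G_e|$ elements, and put $G_e$ on $P$. One of these
structures satisfies $\lambda$ iff $e\in S$. So $S$ is computable from the theory.
\end{proof}


\section{Decidability Results}\label{sec:dec}

Theorem~\ref{thm:main} leaves room for decidable systems in which different forks
are compared. We show that such systems exist. The first result makes the
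comparison through an extra sort. The second realizes it by a quantifier on
levels.

Let $\N$ be a relational structure of finite signature with two sorts: letters
$M$, among which $0$ and $1$ are named, and \emph{data} $D$. In $\NE$ only the
letters are iterated. Its sorts are $M^*$, with $\preceq$ and $E$, and $D$.
Relations on $D$ alone are kept. A relation $R\subseteq M^i\times D^j$ with
$i\ge1$ becomes
\[
R^*=\{(za_1,\dots,za_i,\bar d) : z\in M^*,\ (\bar a,\bar d)\in R\}.
\]
Chain logic over $\NE$ has first-order quantifiers over $D$. Let $\Gamma$ be the
group of automorphisms of $\N$ that fix $D$ pointwise. Applying an element of
$\Gamma$ at a node gives an automorphism of $\NE$ that fixes $D$ pointwise.

\begin{theorem}\label{thm:data}
Suppose that the first-order theory of $\N$ is decidable, and that $\Gamma$ has
finitely many orbits on $M$, each first-order definable without parameters. Then
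the chain theory of $\NE$ is decidable.
\end{theorem}

\begin{proof}
Color the letters by their orbits. We transform each formula
$\varphi(\bar u,\bar d)$ effectively into a finite disjunction of conditions
\[
\alpha(\bar u)\wedge\beta(f(\bar u),\bar d),
\]
where $\alpha$ is a plain formula of the colored tree and $\beta$ is a
first-order formula of $\N$.

Atomic formulas are treated as in Theorem~\ref{thm:main}. If all node arguments
of $R^*$ are equal and their last letter has color $P$, the formula $\beta$ is
$\exists a\in P\ R(a,\dots,a,\bar d)$. This is correct because $P$ is an orbit of
$\Gamma$. Boolean operations preserve the form, and an existential quantifier
over $D$ is absorbed by the formulas $\beta$.

For an existential quantifier over words, fix $\bar d$ and let $T$ be the
relation defined by the formula in its scope. The relation $T'$ is invariant
under applying elements of $\Gamma$ at nodes. So letters of the same color are
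$\sim_{T'}$-equivalent, and \eqref{eq:proj} holds. The sets $B'_l$ in
\eqref{eq:proj} are obtained from the $B_l$ by first-order operations that do not
depend on $\bar d$. This gives the required form.

A sentence becomes a Boolean combination of sentences of $\N$ and plain sentences
of the colored tree. The colored alphabet is definable in $\N$, so the latter are
decidable by Proposition~\ref{prop:stw}.
\end{proof}

For example, let $M$ consist of a copy of the real line and two extra letters.
Let $D$ be the ordered field of real numbers, and connect the sorts by the
relation $a-b=d$. Translations act transitively on the line, and the first-order
theory is decidable by Tarski's theorem. So chain logic with $E$ remains
decidable if differences between siblings, taken anywhere in the tree, may be
compared by polynomial inequalities.

A quantifier on levels has no data sort at its disposal and sees only isomorphism
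types. We therefore store the data as infinite cardinalities. Let $U$ be the set
of sequences $(a_i)_{i\in\mathbb N}$ of ordinals $a_i<\omega_{i+1}$, almost all
zero. For $a,b\in U$ let $\Delta(a,b)$ be the least $e$ such that $a_i=b_i$ for
all $i\ge e$. This is an ultrametric, and a closed ball of radius $e\ge1$ has
cardinality $\aleph_e$. Put
\[
\M_U=(U\cup\{0,1\},P_0,P_1,R),\qquad
R=\{(a,b,c)\in U^3:\Delta(a,c)\le\Delta(a,b)\},
\]
where $0,1\notin U$. Let $\el_+$ consist of one sentence with three unary
predicates. It says that their cardinalities are $\aleph_i$, $\aleph_j$ and
$\aleph_{i+j}$ for some integers $i,j\ge1$.

Say that a relation \emph{reads $k$ forks} if there are $k$ pairs $(i,j)$ of
indices such that membership of $\bar u$ depends only on which components leave
the nodes $u_i\wedge u_j$, and with which letters.

\begin{theorem}\label{thm:example}
The theory $\Th(\M_U,\el_+)$ is decidable. For every $k\ge3$, this system defines
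a relation between nodes that is not a Boolean combination of relations that read
$k-1$ forks and relations that are definable in chain logic with some logic on
siblings, over some expansion of $\M_U$.
\end{theorem}

\begin{proof}
\emph{The structure with data.} Let $\N$ extend $\M_U$ by the data sort
$(\mathbb N,+)$ and the graph of $\Delta$. For $a,b\in U$, transposing $a_i$ and
$b_i$ in each coordinate $i$ is an isometry of $U$ that sends $a$ to $b$. So the
orbits of $\Gamma$ are $\{0\}$, $\{1\}$ and $U$.

Let points $a^1,\dots,a^n\in U$ and numbers $e_1,\dots,e_n$ be given. We claim
that there is a point $b$ with $\Delta(b,a^j)=e_j$ for all $j$ iff the extended
distance matrix satisfies the ultrametric inequalities. Necessity is clear.
Conversely, let $e=e_i$ be the least of the numbers. The inequalities force
$e_j=\max(e,\Delta(a^i,a^j))$. If $e=0$, take $b=a^i$. Otherwise obtain $b$ from
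$a^i$ by changing coordinate $e-1$ to a value that no $a^j$ has there. Thus
quantifiers over points can be replaced by quantifiers over distances, and the
theory of $\N$ reduces to Presburger arithmetic. By Theorem~\ref{thm:data}, the
chain theory of $\NE$ is decidable.

\emph{Eliminating the quantifier.} Let $A$ be a subset of a level that is defined
in $\NE$ from words $\bar u$ and from numbers. For a node $z$, let $F_z$ be the
finite set of letters from $U$ with which components of $\bar u$ leave $z$. We
claim that for $e\ge1$ we have $|A|\ge\aleph_e$ iff
\begin{equation}\label{eq:card}
\text{some element of $A$ has a prefix $za$ with $a\in U$ and
$\Delta(a,b)\ge e$ for all $b\in F_z$.}
\end{equation}
Suppose that \eqref{eq:card} fails. Then the letters with which elements of $A$
leave a given node lie in the union of $\{0,1\}$ and finitely many balls of
radius $e-1$. There are at most $\aleph_{e-1}$ such letters. As $A$ lies on a
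finite level, $|A|\le\aleph_{e-1}$.

Suppose that \eqref{eq:card} holds. Let $\xi<\omega_e$ differ from $b_{e-1}$ for
all $b\in F_z$. Let $g_\xi$ transpose the values $a_{e-1}$ and $\xi$ in
coordinate $e-1$ inside the ball of radius $e$ around $a$, and let it fix
everything outside. This is an isometry. It fixes $F_z$, since a point $b\in F_z$
in the ball has distance exactly $e$ from $a$, so that $b_{e-1}\ne a_{e-1}$.
Applied at $z$, it therefore fixes $\bar u$ and preserves $A$. So each of the
$\aleph_e$ nodes $zg_\xi(a)$ is a prefix of an element of $A$. This proves the
claim.

Condition \eqref{eq:card} is a chain logic formula over $\NE$ with $e$ as a data
variable. Hence so is $|A|=\aleph_e$. Using addition on the data sort, we
eliminate the sentence of $\el_+$ from the inside out. Thus $\Th(\M_U,\el_+)$ is
decidable.

\emph{The relations.} Let $\Sigma_k$ consist of the tuples
$(z_1a^1,z_1b^1,\dots,z_ka^k,z_kb^k)$ with $a^i\ne b^i$ in $U$ and
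\[
\Delta(a^1,b^1)+\dots+\Delta(a^{k-1},b^{k-1})=\Delta(a^k,b^k).
\]
For $a\neq b$ in $U$, the set $\{v: R^*(za,zb,v)\}$ has cardinality
$\aleph_{\Delta(a,b)}$. So $\Sigma_3$ is definable by Remark~\ref{rem:pad}. We
define $\Sigma_k$ by quantifying over pairs of siblings that realize the partial
sums.

Fix for each $e\ge1$ a pair of points at distance $e$. Given positive integers
$e_1,\dots,e_k$, form the tuple with $z_i=0^i$ in which $(a^i,b^i)$ is the pair
for $e_i$. Its forks are $z_1,\dots,z_k$. On these tuples, a relation that reads
$k-1$ forks is independent of one of the $e_i$. Moreover, column $i$ of the code
depends only on $e_i$ for $1\le i\le k$, and all other columns are constant. By
Proposition~\ref{prop:stw}, a relation defined with a logic on siblings is
therefore, on these tuples, a finite union of products of conditions on the
single $e_i$.

So if the theorem failed for $\Sigma_k$, the equation $e_1+\dots+e_{k-1}=e_k$
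would be a Boolean combination of finitely many conditions, each independent of
one coordinate. This is refuted by an argument of Chandra, Furst and Lipton
\cite{cfl83}. For $\bar e=(e_1,\dots,e_{k-1})$ with sum $\sigma$, color $\bar e$
by the truth values of the conditions at $(\bar e,\sigma)$. By Gallai's theorem
\cite{grs90}, for every finite coloring of the $(k-1)$-tuples of positive
integers there are $\bar e$ and $c\ge1$ such that $\bar e$ has the same color as
each tuple $\bar e^{\,i}$ obtained by adding $c$ to its $i$-th coordinate. The
point $(\bar e,\sigma+c)$ differs from $(\bar e,\sigma)$ only in coordinate $k$,
and from $(\bar e^{\,i},\sigma+c)$ only in coordinate $i$. Hence every condition
has the same value at $(\bar e,\sigma+c)$ as at $(\bar e,\sigma)$. But only the
second of these points satisfies the equation, a contradiction.
\end{proof}


\section{Conclusion}\label{sec:concl}

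We have bounded the expressive power of every decidable system that arises from
chain logic over $\ME$, for admissible $\M$, by applying Lindstr\"om quantifiers
on levels. Away from the forks of its arguments, a definable relation
distinguishes only finitely many kinds of letters and behaves like a finite
automaton. Any violation makes the theory at least as hard as second-order
arithmetic. At the forks, a decidable system can go beyond the logics on siblings
of \cite{stw11}, and it can relate any number of forks.

Fork-regularity is necessary for decidability but not sufficient, as
Theorem~\ref{thm:finite} shows. It would be useful to have criteria that make the
normal form effective for natural classes of logics. We also do not know whether
the alphabet in Theorem~\ref{thm:example} can be made countable. The data of
Theorem~\ref{thm:data} would then have to be stored in isomorphism types of
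countable structures, in such a way that they cannot be accumulated along a path.
Finally, we have not treated the variant of \cite{bes08} in which the relations
of $\M$ connect all nodes of a level.


\begin{thebibliography}{99}

\bibitem{bes08} A.~B\`es. An application of the Feferman--Vaught theorem to
automata and logics for words over an infinite alphabet. \emph{Logical Methods in
Computer Science} 4(1), 2008. arXiv:0801.2498.

\bibitem{bes13} A.~B\`es. Expansions of MSO by cardinality relations.
\emph{Logical Methods in Computer Science} 9(4), 2013. arXiv:1310.8182.

\bibitem{bksz20} M.~Boja\'nczyk, E.~Kelmendi, R.~Stefa\'nski, G.~Zetzsche.
Extensions of $\omega$-regular languages. In \emph{Proc.\ LICS}, 2020.
arXiv:2002.09393.

\bibitem{cfl83} A.~K.~Chandra, M.~L.~Furst, R.~J.~Lipton. Multi-party protocols.
In \emph{Proc.\ STOC}, 94--99, 1983.

\bibitem{grs90} R.~L.~Graham, B.~L.~Rothschild, J.~H.~Spencer. \emph{Ramsey
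Theory}, second edition. Wiley, 1990.

\bibitem{kai11} \L.~Kaiser. \emph{Logic and Games on Automatic Structures}.
Springer, 2011.

\bibitem{kl06} D.~Kuske, M.~Lohrey. Monadic chain logic over iterations and
applications to pushdown systems. In \emph{Proc.\ LICS}, 2006.

\bibitem{kl08} D.~Kuske, M.~Lohrey. First-order and counting theories of
$\omega$-automatic structures. \emph{Journal of Symbolic Logic} 73, 129--150,
2008.

\bibitem{lin66} P.~Lindstr\"om. First order predicate logic with generalized
quantifiers. \emph{Theoria} 32, 186--195, 1966.

\bibitem{pt93} A.~Potthoff, W.~Thomas. Regular tree languages without unary
symbols are star-free. In \emph{Proc.\ FCT}, LNCS 710, 1993.

\bibitem{rab69} M.~O.~Rabin. Decidability of second-order theories and automata
on infinite trees. \emph{Transactions of the AMS} 141, 1--35, 1969.

\bibitem{rub08} S.~Rubin. Automata presenting structures: a survey of the finite
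string case. \emph{Bulletin of Symbolic Logic} 14, 169--209, 2008.

\bibitem{stw11} A.~Spelten, W.~Thomas, S.~Winter. Trees over infinite structures
and path logics with synchronization. In \emph{Proc.\ Infinity}, EPTCS, 2011.
arXiv:1111.3107.

\bibitem{tho92} W.~Thomas. Infinite trees and automaton-definable relations over
$\omega$-words. \emph{Theoretical Computer Science} 103, 143--159, 1992.

\bibitem{tra50} B.~A.~Trakhtenbrot. The impossibility of an algorithm for the
decision problem on finite classes. \emph{Doklady Akademii Nauk SSSR} 70,
569--572, 1950.

\bibitem{zkl17} G.~Zetzsche, D.~Kuske, M.~Lohrey. On Boolean closed full trios
and rational Kripke frames. \emph{Theory of Computing Systems} 60(3), 438--472,
2017.

\end{thebibliography}
\end{document}
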